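\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,enumerate}
\usepackage[textwidth=5.65in,textheight=8in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption}{Assumption}
\numberwithin{equation}{section}
\def\a{\alpha}
\def\e{\epsilon}
\def\E{\mathbb{E}}
\def\PR{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{N}}
\def\bS{\mathbf{S}}
\def\bc{\bar{c}}
\def\T{\mathcal{T}}
\title{On the Average Cost Optimality Equation for Inventory Control
with Integer Orders and Real-Valued Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\textit{
The periodic-review inventory problem with backorders, a setup cost, and convex holding costs is known to satisfy the average-cost optimality equation if orders and demands are both real or both integer. This paper studies the mixed case, in which goods are ordered in whole units and the demand $D$ is an arbitrary nonnegative random variable with a finite positive mean. We prove that the optimality equation holds for all cost parameters if and only if
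$\sum_{k\ge1}k^{-2}|1-\E[e^{2\pi ikD}]|^{-1}<\infty.$
If this series converges, then the discounted relative value functions have an explicit common modulus of continuity for discount factors near $1.$ If it diverges, then even the optimality inequality can fail. It fails for zero setup cost and every strictly convex, twice continuously differentiable holding cost. If $D$ also has a finite variance, then it fails for every setup cost and some convex holding cost. The series converges for every demand with a density and for the constant demand $\sqrt2.$ It diverges if the demand is a Liouville number or takes two equally likely values $1\pm\omega.$
}
\end{abstract}

\section{Introduction}
\label{sec:intro}

Stationary optimal policies for Markov Decision Processes (MDPs) with average costs are usually obtained from the average-cost optimality inequality (ACOI) or from the average-cost optimality equation (ACOE). Sch\"al~\cite{Sch} and Feinberg et al.~\cite{FKZ} derived the ACOI for MDPs with weakly continuous transition probabilities from the pointwise boundedness of discounted relative value functions. Feinberg and Liang~\cite{FL} derived the ACOE from their equicontinuity and the existence of an integrable majorant. They verified these conditions for two versions of the setup-cost inventory problem. In the first version stock levels, orders, and demands are real numbers, and in the second one they are all integers. This paper asks whether the ACOE holds if orders are integers and demands are real. This is the situation when a product is bought in drums or truckloads and is consumed in arbitrary amounts. The answer depends on arithmetic properties of the demand $D.$ We show that, for a demand with a finite positive mean, the ACOE holds for all cost parameters if and only if
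\begin{equation}\label{eq:intro}
\sum_{k=1}^{\infty}\frac{1}{k^2\,|1-\E[e^{2\pi ikD}]|}<\infty .
\end{equation}

For the two versions treated in \cite{FL}, the ACOI was established by Feinberg and Lewis~\cite{FLe}, and the ACOE was extended to quasiconvex costs by Feinberg and Liang~\cite{FLq}. No arithmetic conditions are needed there. Huh et al.~\cite{HJN} applied the vanishing discount approach to a wide class of single-stage models. Feinberg et al.~\cite{FKL} weakened equicontinuity to lower semi-equicontinuity in the general theorem. The general theorems in \cite{FKL,FL} do not answer our question, because they assume that the relative value functions are bounded. With integer orders this property is itself in doubt.

Batch ordering with real-valued demand is a classic model. For zero setup cost Veinott~\cite{Vei} proved that it is optimal to order the least number of batches that brings the stock to at least a fixed level; see Chen~\cite{Chen} for multi-echelon systems. Tsitsiklis~\cite{Tsi} showed that optimal policies can have an irregular form if the setup cost is positive. We are not aware of an earlier criterion for the validity of the ACOE in this model. The proof of equicontinuity in \cite[Lemma 4.7]{FL} relies on $(s,S)$ policies, under which an order erases the difference between two nearby stock levels. Integer orders never erase it, since the fractional part of the stock is an uncontrolled random walk on the circle.

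Without a setup cost the ACOE reduces to the Poisson equation for this random walk, and Fourier series show that \eqref{eq:intro} is sufficient. Small divisors are well known in such equations. See Berkes and Borda~\cite{BB} for random walks on the circle and Arisawa and Lions~\cite{AL} for resonances in ergodic control. Bounded ergodic sums for deterministic rotations were studied by Hellekalek and Larcher~\cite{HL} and Schoissengeier~\cite{Scho}, and we claim no novelty for the deterministic case of Lemma~\ref{lm:riesz} below. The main contribution of this paper is that exactly the same condition remains sufficient for the nonlinear problem with a setup cost. The proof does not require the form of optimal policies. It borrows from Ishii and Lions~\cite{IL} the idea of maximizing increments of the value function minus a concave penalty. The proof of necessity adapts the Riesz product argument used for Sidon's theorem on lacunary series; see Zygmund~\cite[Chapter VI]{Zyg}.

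Section~\ref{sec:model} defines the model and recalls the results on MDPs that we use. Section~\ref{sec:acoe} proves that \eqref{eq:intro} implies equicontinuity and the ACOE. Section~\ref{sec:fail} deals with demands violating \eqref{eq:intro}. For them the ACOI fails if the setup cost is zero and the holding cost is strictly convex and twice continuously differentiable. If $\E[D^2]<\infty,$ it also fails for each setup cost and suitable convex holding costs. Section~\ref{sec:ex} evaluates the criterion for particular distributions.

\section{Model definition}
\label{sec:model}

Let $\N_0=\{0,1,\ldots\}.$ The state space is $\R$ and the action space is $\N_0.$ A batch size other than $1$ is reduced to this case by changing the unit of measurement. The problem has the following parameters.
\begin{enumerate}
\item $K\ge0$ is the setup cost, and $\bc>0$ is the cost of one unit.
\item $D_1,D_2,\ldots$ are independent copies of a nonnegative random variable $D$ with $0<\E[D]<\infty.$
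\item $h:\R\to[0,\infty)$ is the holding/backordering cost. It is convex, $h(x)\to\infty$ as $|x|\to\infty,$ and $L(y):=\E[h(y-D)]<\infty$ for all $y.$ Such functions $h$ are called \emph{admissible}.
\end{enumerate}
The function $L$ is convex and nonnegative, and $L(y)\to\infty$ as $|y|\to\infty.$ If $a_t$ units are ordered at the stock level $x_t,$ then the post-order level is $y_t=x_t+a_t,$ and $x_{t+1}=y_t-D_{t+1}.$ The one-step cost is
\[
c(x,a)=KI_{\{a>0\}}+\bc a+L(x+a).
\]
Let $\bS_0=0$ and $\bS_t=D_1+\cdots+D_t.$ For each $z$ the expected number of epochs $t$ with $\bS_t\le z$ is finite. Under every policy
\begin{equation}\label{eq:mod}
x_t\equiv y_t\equiv x_0-\bS_t \pmod 1 .
\end{equation}

Policies may be randomized and history-dependent. For a policy $\pi,$ an initial state $x,$ and a discount factor $\a\in[0,1),$ let
\[
v^\pi_\a(x):=\E^\pi_x\sum_{t=0}^\infty\a^tc(x_t,a_t),\qquad
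w^\pi(x):=\limsup_{N\to\infty}\frac1N\,\E^\pi_x\sum_{t=0}^{N-1}c(x_t,a_t).
\]
Their infima over $\pi$ are denoted by $v_\a(x)$ and $w(x).$ Let
\[
m_\a:=\inf_xv_\a(x),\qquad u_\a:=v_\a-m_\a,\qquad w^*:=\inf_xw(x).
\]
For $R\in\R$ the \emph{$R$-policy} orders the least $a\in\N_0$ with $x+a\ge R.$ Its post-order levels belong to $[R,\max\{x_0,R+1\}],$ and its expected one-step costs are bounded in $t.$ Hence $w(x)<\infty$ and $\sup_\a(1-\a)v_\a(x)<\infty$ for each $x.$

The function $c$ has compact level sets, and the transition probability is weakly continuous. Thus Assumption (\textbf{W*}) of \cite{FKZ,FL} holds. By \cite[Theorem 2]{FKZ},
\begin{equation}\label{eq:dcoe}
v_\a(x)=\min_{a\in\N_0}\{c(x,a)+\a\E[v_\a(x+a-D)]\},
\end{equation}
and there is a stationary discount-optimal policy $\phi_\a$ attaining this minimum for all $x.$

\begin{definition}
The ACOI holds if there are a measurable function $u:\R\to[0,\infty)$ and a stationary policy $\phi$ such that
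\begin{equation}\label{eq:acoi}
w^*+u(x)\ge c(x,\phi(x))+\E[u(x+\phi(x)-D)],\qquad x\in\R.
\end{equation}
The ACOE holds if they can be chosen so that both sides of \eqref{eq:acoi} are equal to $\min_{a\in\N_0}\{c(x,a)+\E[u(x+a-D)]\}$ for all $x.$
\end{definition}

Iterating \eqref{eq:acoi} gives
\begin{equation}\label{eq:conseq}
w^\phi(x)=w(x)=w^*,\qquad v_\a(x)\le \frac{w^*}{1-\a}+u(x),\qquad x\in\R.
\end{equation}
The ACOI is also written with $\liminf_{\a\uparrow1}(1-\a)m_\a$ or $\limsup_{\a\uparrow1}(1-\a)m_\a$ in place of $w^*.$ These constants do not exceed $w^*$ \cite[Lemma 1.2]{Sch}, so those versions fail whenever \eqref{eq:acoi} does.

\begin{assumption}[\textbf{B}]
$w^*<\infty,$ and $\sup_{\a\in[0,1)}u_\a(x)<\infty$ for all $x.$
\end{assumption}

Assumption (\textbf{B}) implies the ACOI and the equality $w^*=\lim_{\a\uparrow1}(1-\a)m_\a$; see \cite[Theorem 4]{FKZ}. For the present MDP the general theorem of Feinberg and Liang reads as follows.

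\begin{theorem}[{\cite[Theorem 3.2]{FL}}]\label{thm:FL}
Let Assumption {\rm(\textbf{B})} hold and $\a_n\uparrow1.$ Suppose that the family $\{u_{\a_n}\}$ is equicontinuous and has a measurable majorant $U$ with $\E[U(y-D)]<\infty$ for all $y.$ Then a subsequence of $\{u_{\a_n}\}$ converges pointwise to a continuous function $\tilde u,$ and the ACOE holds with $u=\tilde u.$
\end{theorem}

\section{Average cost optimality equation}
\label{sec:acoe}

Define
\[
\psi(k):=1-\E[e^{-2\pi ikD}],\quad k\in\Z,\qquad\quad
\beta_k:=\frac1{k^2|\psi(k)|},\quad k\ge1,
\]
where $1/0=\infty.$ Observe that $\beta_1\ge1/2,$ and that $\psi(k)=0$ if and only if $kD\in\Z$ almost surely. Condition \eqref{eq:intro} is the following nonresonance assumption.

\begin{assumption}[\textbf{NR}]
$\sum_{k\ge1}\beta_k<\infty.$
\end{assumption}

Under this assumption the function
\[
\rho(z):=\sum_{k\ge1}\beta_k\min\{1,kz\},\qquad z\ge0,
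\]
is finite and tends to $0$ as $z\downarrow0.$

\begin{theorem}\label{thm:main}
Let Assumption {\rm(\textbf{NR})} hold. Then the following statements hold for all $K\ge0,$ all $\bc>0,$ and all admissible $h.$
\begin{enumerate}[(i)]
\item There is $\a_0\in(0,1)$ such that for each $B\in\R$ there is a constant $C$ with
\begin{equation}\label{eq:modulus}
|u_\a(x)-u_\a(x')|\le C\rho(|x-x'|)
\end{equation}
for all $\a\in[\a_0,1)$ and all $x,x'\le B$ with $|x-x'|\le1.$
\item Assumption {\rm(\textbf{B})} holds. Each sequence $\a_n\uparrow1$ has a subsequence along which $u_{\a_n}$ converges pointwise to a continuous function $\tilde u,$ and the ACOE holds with $u=\tilde u.$ In particular, there is a stationary average-cost optimal policy.
\end{enumerate}
\end{theorem}

The proof is based on three lemmas. The first one does not use Assumption (\textbf{NR}). Let
\[
L_\a(y):=L(y)+(1-\a)\bc y+\a\bc\,\E[D],\qquad \a\in[0,1].
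\]
For $\a<1$ define the real-valued functions $V_\a(x):=v_\a(x)+\bc x$ and
\[
G_\a(y):=\bc y+L(y)+\a\E[v_\a(y-D)]=L_\a(y)+\a\E[V_\a(y-D)].
\]
Equation \eqref{eq:dcoe} becomes
\begin{equation}\label{eq:VG}
V_\a(x)=\min_{a\in\N_0}\{KI_{\{a>0\}}+G_\a(x+a)\}.
\end{equation}
Choose $\a_0\in(0,1),$ $\e>0,$ and $b_0>0$ so that, for all $\a\in[\a_0,1],$ the slopes of $L_\a$ are at most $-\e$ on $(-\infty,-b_0]$ and at least $\e$ on $[b_0,\infty).$ Let $b:=b_0+1+K/\e.$

We call a function $W$ \emph{$K$-monotone} if $W(x)\le K+W(x+n)$ for all $x\in\R$ and $n\in\N_0.$ Every function given by a minimum of the form \eqref{eq:VG} is $K$-monotone.

\begin{lemma}\label{lm:basic}
The following statements hold.
\begin{enumerate}[(i)]
\item Let $\a\in[\a_0,1],$ let $W$ be measurable and $K$-monotone, and let $G(y):=L_\a(y)+\a\E[W(y-D)]$ be well defined with values in $(-\infty,\infty].$ If $a$ minimizes $KI_{\{a>0\}}+G(x+a)$ and the minimum is finite, then $x+a\le\max\{x,b\}.$
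\item $-b\le x+\phi_\a(x)\le\max\{x,b\}$ for all $x$ and all $\a\in[\a_0,1).$
\item For each $B,$ the quantity $|G_\a(y+1)-G_\a(y)|$ is bounded uniformly in $|y|\le B$ and $\a\in[\a_0,1).$ The quantity $|V_\a(x)-V_\a(x')|$ is bounded uniformly in $\a\in[\a_0,1)$ and in $x,x'\le b$ with $x-x'\in\Z.$
\item For $\a\in[\a_0,1)$ the functions $G_\a$ and $V_\a$ are locally Lipschitz, with constants that may depend on $\a.$ For $y=x+\phi_\a(x)$ and $d\in\R,$
\begin{equation}\label{eq:shift}
V_\a(x+d)-V_\a(x)\le G_\a(y+d)-G_\a(y).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By $K$-monotonicity,
\begin{equation}\label{eq:Kmon}
G(y+n)\ge G(y)+L_\a(y+n)-L_\a(y)-K,\qquad n\in\N_0.
\end{equation}
So $G(y+n)\ge G(y)+\e n-K$ for $y\ge b_0.$ If $x\ge b_0,$ this shows that $a=0.$ Suppose that $x<b_0$ and $x+a>b.$ Let $y$ be the point of $x+\Z$ in $[b_0,b_0+1).$ Then $x+a-y>K/\e,$ and ordering up to $y$ is strictly better than ordering $a$ units.

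(ii) The upper bound follows from (i). The number $G_\a(y)-\bc y$ is the least discounted cost from the post-order level $y_0=y,$ without the ordering cost at time $0.$ Let $\sigma\in\{1,2,\ldots,\infty\}$ be the time of the next order of $\phi_\a$ from this level. From the level $y+1$ one can place the same orders, except that one unit less is ordered at time $\sigma.$ This does not increase the setup costs. Since $\bc(1-\a^\sigma)=\sum_{t<\sigma}\a^t(1-\a)\bc,$ we obtain
\begin{equation}\label{eq:unit}
G_\a(y+1)-G_\a(y)\le\E\sum_{t<\sigma}\a^t[L_\a(y+1-\bS_t)-L_\a(y-\bS_t)].
\end{equation}
If $y+1\le-b_0,$ then the right-hand side is at most $-\e.$ Therefore, if $y<-b$ and $y'$ is the point of $y+\Z$ in $(-b_0-1,-b_0],$ then $K+G_\a(y')<G_\a(y).$ So $y$ is not an optimal post-order level.

(iii) Let $|y|\le B,$ where $B\ge b.$ By (ii), $y-\bS_t\in[-B,B]$ for $t<\sigma.$ Hence the summands in \eqref{eq:unit} are uniformly bounded, and $\sigma$ is at most the number of epochs $t$ with $\bS_t\le2B.$ This bounds $G_\a(y+1)-G_\a(y)$ from above, and \eqref{eq:Kmon} bounds it from below. The second claim follows from the first one, from \eqref{eq:VG}, and from (ii).

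(iv) Placing the same orders from the levels $y$ and $y+d$ gives
\[
G_\a(y+d)-G_\a(y)\le\bc d+\E\sum_{t\ge0}\a^t[L(y_t+d)-L(y_t)],
\]
where $|y_t|\le\max\{|y|,b\}.$ So $G_\a$ is locally Lipschitz. Using the action $\phi_\a(x)$ at the state $x+d$ in \eqref{eq:VG} gives \eqref{eq:shift}. Together with (ii), this shows that $V_\a$ is locally Lipschitz.
\end{proof}

The next lemma is a standard Fej\'er kernel estimate. It bounds the time needed for the walk \eqref{eq:mod} to spread over the circle at the scale $1/N.$

\begin{lemma}\label{lm:spread}
Let $N$ and $T$ be positive integers with $T\ge\sum_{k=1}^N|\psi(k)|^{-1}.$ For each $x\in\R$ and each interval $I$ of length $|I|\ge1/N,$
\[
\sum_{t<T}\PR(x-\bS_t\in I+\Z)\le26\,T|I|.
\]
\end{lemma}

\begin{proof}
The function $F(z)=\sum_{|k|<N}(1-|k|/N)e^{2\pi ikz}=\sin^2(\pi Nz)/(N\sin^2\pi z)$ is nonnegative. It is at least $4N/\pi^2$ within the distance $1/(2N)$ of $\Z.$ Since $|\sum_{t<T}(1-\psi(k))^t|\le2/|\psi(k)|,$ we have $\sum_{t<T}\E[F(z-\bS_t)]\le5T$ for all $z.$ So an interval of length $1/N$ contributes at most $5\pi^2T/(4N)\le13T/N.$ The interval $I$ is covered by at most $2N|I|$ such intervals.
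\end{proof}

For a function $F$ and numbers $l,r>0,$ let
\[
\Gamma F(y;l,r):=\frac{rF(y-l)+lF(y+r)}{l+r}-F(y).
\]
This is the height of the chord over $[y-l,y+r]$ above the graph of $F$ at $y.$ It vanishes for affine functions and equals $lr$ for $F(x)=x^2.$ For $F(x)=(x-\xi)^+$ it equals the tent function
\begin{equation}\label{eq:tent}
\Delta_{y,l,r}(\xi):=\frac{\big(\min\{r(\xi-y+l),\ l(y+r-\xi)\}\big)^+}{l+r}\le\frac{lr}{l+r}.
\end{equation}
Thus, if $F$ is convex and the measure $F''$ is its second derivative, then $\Gamma F(y;l,r)=\int\Delta_{y,l,r}(\xi)F''(d\xi).$

Let $g(z):=z^{3/4}/(1+z^{3/4}),$ $z\ge0.$ This function is increasing and concave, and
\begin{equation}\label{eq:g}
g(z)\le\min\{1,z^{3/4}\},\qquad -g''(z)\ge\tfrac3{16}z^{-5/4}(1+z^{3/4})^{-2},\qquad z>0.
\end{equation}

\begin{lemma}\label{lm:key}
Let Assumption {\rm(\textbf{NR})} hold and $B\ge b.$ There is $\Lambda>0$ such that, with $p(z):=\Lambda\sum_{k\ge1}\beta_kg(k^2z),$
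\[
\Gamma G_\a(y;l,r)\le p(lr)\qquad\text{for all }\a\in[\a_0,1),\quad|y|\le B,\quad l,r\in(0,6].
\]
\end{lemma}

\begin{proof}
The idea is as follows. Take a chord that violates the bound by the largest amount and move it along an optimal trajectory. It loses height slowly, so it remains nearly extremal until its position has spread over the circle. The post-order levels are bounded. Hence, whatever the orders are, there are two nearly extremal chords that overlap. Their endpoints can be paired differently, and the strict concavity of $p$ then gives a contradiction.

We first choose the constants, none of which depends on $\a.$ Let
\[
Y:=[-B,B],\qquad M:=210(B+1),\qquad J:=1+L''([-B-4,B+4]).
\]
By Lemma~\ref{lm:basic}(iii), there is $C_1$ with $|G_\a(x+1)-G_\a(x)|\le C_1$ for $|x|\le B+7.$ By \eqref{eq:g} and Taylor's formula, there is $\kappa>0$ such that, for $0<z\le4M^2$ and $\gamma\in[1/(2M),1/2],$
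\[
g(z)\ge\kappa z,\qquad 2g(z)-\tfrac12g((1+\gamma)z)-\tfrac32g((1-\gamma/3)z)\ge\kappa z.
\]
In the second inequality the terms of orders $0$ and $1$ cancel, and the remainder is at least a constant multiple of $z^{3/4}.$ Fix
\begin{equation}\label{eq:Lambda}
\Lambda>\max\{2C_1/g'(36),\ 208J/\kappa\}.
\end{equation}
The function $p$ is continuous, increasing, and concave, and $p(0)=0.$ Let
\[
\Theta(z):=z\sum_{1\le k\le2M/\sqrt z}|\psi(k)|^{-1}=\sum_{k\ge1:\ k^2z\le4M^2}\beta_kk^2z.
\]
Summing the inequalities for $g$ and discarding nonnegative terms gives, for $z>0$ and the same values of $\gamma,$
\begin{equation}\label{eq:gain}
p(z)\ge\Lambda\kappa\Theta(z),\qquad
2p(z)-\tfrac12p((1+\gamma)z)-\tfrac32p((1-\gamma/3)z)\ge\Lambda\kappa\Theta(z).
\end{equation}

Fix $\a\in[\a_0,1)$ and write $G=G_\a.$ Let $\mu$ be the least nonnegative number such that
\begin{equation}\label{eq:mu}
\Gamma G(y;l,r)\le\mu+p(lr),\qquad y\in Y,\quad l,r\in(0,6].
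\end{equation}
This inequality implies
\begin{equation}\label{eq:first}
G(y+d)-G(y)\le\mu+p(|d|)+C_1|d|,\qquad y\in Y,\quad|d|\le6.
\end{equation}
Indeed, for $0<d<1$ we have $G(y+d)-G(y)\le\Gamma G(y;1-d,d)+C_1d.$ Adding $1$ to $d$ changes $G(y+d)$ by at most $C_1.$ Negative values of $d$ are treated symmetrically.

Suppose that $\mu>0.$ Since $G$ is locally Lipschitz, $\Gamma G(y;l,r)\to0$ uniformly as $\min\{l,r\}\to0.$ So equality holds in \eqref{eq:mu} at some point $(y_0,l,r).$ From now on $l$ and $r$ denote these values. Let $\tau:=lr$ and $s:=\max\{l,r\}.$

\smallskip
\emph{Step 1: $l+r<4.$} Otherwise \eqref{eq:first} and the concavity of $p$ give
\[
\mu+p(\tau)=\Gamma G(y_0;l,r)\le\mu+p\Big(\frac{2\tau}{l+r}\Big)+\frac{2C_1\tau}{l+r}\le\mu+p(\tau/2)+C_1\tau/2.
\]
But $\beta_1\ge1/2$ and $\tau\le36$ imply $p(\tau)-p(\tau/2)\ge\Lambda g'(36)\tau/4.$ This contradicts \eqref{eq:Lambda}.

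\smallskip
\emph{Step 2: two nearly extremal chords.} Let $N:=\lceil M/s\rceil$ and $T:=\lceil\sum_{k=1}^N|\psi(k)|^{-1}\rceil.$ Then $N\le2M/s\le2M/\sqrt\tau.$ Since $|\psi(1)|^{-1}\ge1/2,$ we have $\tau T\le2\Theta(\tau).$ Put $\eta:=52J\Theta(\tau)>0.$

Let $y_0,y_1,\ldots$ be the post-order levels under $\phi_\a.$ They belong to $Y$ by Lemma~\ref{lm:basic}(ii). By \eqref{eq:shift}, for each $d,$
\[
G(y_t+d)-G(y_t)\le L_\a(y_t+d)-L_\a(y_t)+\a\E[G(y_{t+1}+d)-G(y_{t+1})\mid y_t].
\]
Average this inequality over $d=-l$ and $d=r$ with the weights $r/(l+r)$ and $l/(l+r).$ Since $L_\a-L$ is affine,
\begin{equation}\label{eq:sub}
\Gamma G(y_t;l,r)\le\Gamma L(y_t;l,r)+\a\E[\Gamma G(y_{t+1};l,r)\mid y_t].
\end{equation}
Here $\Gamma L\ge0.$ Formulas \eqref{eq:mod} and \eqref{eq:tent} and Lemma~\ref{lm:spread} give
\[
\sum_{t<T}\E[\Gamma L(y_t;l,r)]\le\frac{\tau}{l+r}\int_{[-B-4,B+4]}\sum_{t<T}\PR(y_t\in[\xi-r,\xi+l])\,L''(d\xi)\le26J\tau T\le\eta.
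\]
Iterating \eqref{eq:sub}, we get $\mu+p(\tau)-\eta\le\a^t\E[\Gamma G(y_t;l,r)]$ for $t<T.$ The left-hand side is positive by \eqref{eq:Lambda} and \eqref{eq:gain}. So the factor $\a^t$ can be omitted. Define
\[
Y^*:=\{y\in Y:\ \Gamma G(y;l,r)\ge\mu+p(\tau)-2\eta\}.
\]
By \eqref{eq:mu} and Markov's inequality, $\PR(y_t\in Y^*)\ge1/2$ for $t<T.$

Suppose that no two points of $Y^*$ are at a distance belonging to $[1/N,s/2].$ Cover $Y$ by at most $4(B+1)/s$ intervals of length $s/2.$ The part of $Y^*$ in each of them lies in an interval of length $1/N.$ Lemma~\ref{lm:spread} gives
\[
\frac T2\le\frac{4(B+1)}s\cdot\frac{26T}N\le\frac{104(B+1)T}M<\frac T2,
\]
which is impossible. Hence there are points $y$ and $y'=y+\delta$ in $Y^*$ with $\gamma:=\delta/s\in[1/(2M),1/2].$

\smallskip
\emph{Step 3: pairing the endpoints differently.} This step uses only \eqref{eq:mu} and the two points just found. After reflecting the real line, if necessary, we may assume that $s=l\ge r.$ Let $\tau_1:=(l+\delta)r=(1+\gamma)\tau$ and $\tau_2:=(1-\gamma/3)\tau.$ Consider the linear functional
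\[
\Phi F:=\Gamma F(y;l,r)+\Gamma F(y';l,r)-\tfrac12\Gamma F(y';l+\delta,r).
\]
It has the following properties.
\begin{enumerate}[(a)]
\item $\Phi F$ is the sum of $-F(y)-\frac12F(y')$ and a combination with nonnegative coefficients of the values of $F$ at the endpoints $y-l,$ $y'-l,$ $y+r,$ $y'+r.$ Indeed, $\frac r{l+r}\ge\frac r{2(l+\delta+r)}$ and $\frac l{l+r}\ge\frac12\ge\frac{l+\delta}{2(l+\delta+r)}.$
\item $\Phi F=2\tau-\tau_1/2=\frac32\tau_2$ for $F(x)=x^2.$
\item $\Phi F\le0$ for concave $F.$ It suffices to check that $\frac12\Delta_{y',l+\delta,r}\le\Delta_{y,l,r}+\Delta_{y',l,r}.$ By \eqref{eq:tent}, $\Delta_{y',l+\delta,r}\le\Delta_{y,l,r}$ on $[y-l,y].$ Since $\delta\le l/2,$ also $\Delta_{y',l+\delta,r}\le2\Delta_{y',l,r}$ on $[y,y'+r].$
\end{enumerate}

Let $A+A'z$ be a supporting line of $p$ at $\tau_2.$ Then $A\ge p(0)=0.$ Put $\hat G(\xi):=G(\xi)-A'\xi^2.$ For $x\in\{y,y'\}$ and all $l',r'\in(0,6],$ inequality \eqref{eq:mu} gives $\Gamma\hat G(x;l',r')\le\mu+A,$ that is,
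\[
\frac{\hat G(x+r')-\hat G(x)-\mu-A}{r'}\le\frac{\hat G(x)+\mu+A-\hat G(x-l')}{l'}.
\]
Choose a slope between the supremum of the left-hand side and the infimum of the right-hand side. This gives an affine function $F_x$ with $F_x(x)=\hat G(x)+\mu+A$ and $F_x\ge\hat G$ on $[x-6,x+6].$

The function $F:=\min\{F_y,F_{y'}\}$ is concave. Since $l+\delta<6,$ we have $F\ge\hat G$ at the four endpoints. Also $F\le\hat G+\mu+A$ at $y$ and $y'.$ By (a) and (c),
\[
\Phi\hat G\le\Phi F+\tfrac32(\mu+A)\le\tfrac32(\mu+A).
\]
By (b), $\Phi G\le\frac32(\mu+p(\tau_2)).$ Since $y,y'\in Y^*,$
\[
2\mu+2p(\tau)-4\eta\le\Phi G+\tfrac12\Gamma G(y';l+\delta,r)\le2\mu+\tfrac32p(\tau_2)+\tfrac12p(\tau_1).
\]
Now \eqref{eq:gain} gives $\Lambda\kappa\Theta(\tau)\le4\eta=208J\Theta(\tau),$ which contradicts \eqref{eq:Lambda}. Thus $\mu=0.$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $B\ge b,$ $|y|\le B-1,$ and $0<|d|\le1.$ Choose $n\in\N_0$ with $2^n|d|\in(1/2,1],$ and put $A_j:=G_\a(y)-G_\a(y+2^jd).$ Lemma~\ref{lm:key}, applied at the point $y+2^jd$ with $l=r=2^j|d|,$ gives $A_j-A_{j+1}/2\le p(4^jd^2)$ for $j<n.$ Inequality \eqref{eq:first} with $\mu=0$ gives $A_n\le p(1)+C_1.$ Hence
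\[
G_\a(y)-G_\a(y+d)\le\sum_{j\ge0}2^{-j}p(4^jd^2)+2|d|(p(1)+C_1).
\]
We have $\sum_{j\ge0}2^{-j}\min\{1,(2^jz)^{3/2}\}\le6\min\{1,z\}$ for $z>0.$ By \eqref{eq:g}, the first term on the right is therefore at most $6\Lambda\rho(|d|).$ Also $|d|\le2\rho(|d|).$ Since $B$ and the sign of $d$ are arbitrary, the functions $G_\a,$ $\a\in[\a_0,1),$ satisfy an estimate of the form \eqref{eq:modulus} on every bounded interval. By \eqref{eq:shift} and Lemma~\ref{lm:basic}(ii), the functions $V_\a,$ and hence $u_\a,$ satisfy it on every half-line $(-\infty,B].$

(ii) Let $\a\in[\a_0,1).$ The function $v_\a$ is continuous, and $v_\a(x)\ge\min_ac(x,a)\to\infty$ as $|x|\to\infty.$ So $v_\a(x_\a)=m_\a$ for some $x_\a.$ By \eqref{eq:dcoe},
\[
c(x_\a,\phi_\a(x_\a))\le(1-\a)m_\a\le(1-\a)v_\a(0).
\]
Hence the points $x_\a$ lie in a bounded set. Let $U:=\sup_{\a\in[\a_0,1)}u_\a.$ This function is lower semicontinuous. Since $u_\a(x_\a)=0,$ statement (i) shows that $U(x)/(1+|x|)$ is bounded on every half-line $(-\infty,B].$ Thus $U$ is finite and $\E[U(y-D)]<\infty$ for all $y.$ For $\a<\a_0$ we have $u_\a\le v_{\a_0}.$ So Assumption (\textbf{B}) holds, and the remaining claims follow from Theorem~\ref{thm:FL} and \eqref{eq:conseq}.
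\end{proof}

\section{Failure of the optimality inequality}
\label{sec:fail}

The next theorem shows that Assumption (\textbf{NR}) in Theorem~\ref{thm:main} cannot be weakened, even if only the ACOI is required. Let $\{x\}$ denote the fractional part of $x.$

\begin{theorem}\label{thm:fail}
Suppose that Assumption {\rm(\textbf{NR})} does not hold, and let $\bc>0.$
\begin{enumerate}[(i)]
\item If $K=0$ and $h$ is admissible, strictly convex, and twice continuously differentiable, then the ACOI does not hold.
\item Let $K\ge0$ and $\E[D^2]<\infty.$ Let $h$ be admissible, and let $h(x)-\lambda_0x^2$ be convex for some $\lambda_0>0$; for example, $h(x)=x^2.$ Then the functions
\[
h_\lambda(x):=h(x)+\lambda\{x\}(1-\{x\}),\qquad\lambda\in[0,\lambda_0],
\]
are admissible, and the ACOI holds for at most one of them.
\end{enumerate}
\end{theorem}

We need some notation and three lemmas. For a continuous $1$-periodic function $f,$ let
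\[
\hat f(k):=\int_0^1f(x)e^{-2\pi ikx}dx,\qquad P_\a f(x):=\sum_{t\ge0}\a^t\E[f(x-\bS_t)].
\]
Uniformly in $x,$
\begin{equation}\label{eq:weyl}
\lim_{T\to\infty}\frac1T\sum_{t<T}\E[f(x-\bS_t)]=\lim_{\a\uparrow1}(1-\a)P_\a f(x)=\bar f(x),
\end{equation}
where $\bar f$ is continuous and has the Fourier coefficients $\hat f(k)I_{\{\psi(k)=0\}}.$ This is clear for trigonometric polynomials and follows in general by uniform approximation.

We call the demand \emph{irrational} if $\psi(k)\ne0$ for all $k\ge1.$ In this case $\bar f=\int_0^1f.$ So for each interval $I$ of positive length there is $T$ with
\begin{equation}\label{eq:visit}
\inf_x\sum_{t<T}\PR(x-\bS_t\in I+\Z)>0.
\end{equation}
By the Markov property, the mean time at which $x-\bS_t$ first visits $I+\Z$ is bounded in $x,$ and the expected long-run frequency of such visits is positive.

The first lemma shows that the existence of a merely measurable solution of the ACOI forces the relative values to be bounded.

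\begin{lemma}\label{lm:bounded}
If the demand is irrational and the ACOI holds, then $V_\a(x)-w^*/(1-\a)$ is bounded uniformly in $x\le b$ and $\a\in[\a_0,1).$
\end{lemma}

\begin{proof}
For a nonnegative measurable function $W$ let
\[
\T W(x):=\min_{a\in\N_0}\{KI_{\{a>0\}}+L_1(x+a)+\E[W(x+a-D)]\}.
\]

\emph{Step 1: a semicontinuous solution.} Let $u$ satisfy \eqref{eq:acoi}. Choose a positive integer $n$ and a constant $C$ with $nL(y)\ge-\bc y-C$ for all $y.$ If $A$ units are ordered during the first $n$ periods from the state $x,$ then $y_t\le x+A$ for $t<n.$ So the cost of these periods is at least $\bc A-\bc(x+A)-C.$ Iterating \eqref{eq:acoi} $n$ times shows that $W(x):=u(x)+\bc x+nw^*+C\ge0.$ By \eqref{eq:acoi}, $\T W\le w^*+W.$

Let $W_0:=0$ and $W_{j+1}:=(\T W_j-w^*)^+.$ By induction, $W_j\le W_{j+1}\le W,$ and $W_j$ is $K$-monotone and lower semicontinuous. The last property follows from Fatou's lemma and from the fact that $L(x+a)\to\infty$ as $a\to\infty,$ locally uniformly in $x.$ So $W_*:=\lim_jW_j$ is finite, $K$-monotone, and lower semicontinuous. For a fixed $x$ the actions minimizing $\T W_j(x)$ belong to a finite set independent of $j.$ Monotone convergence therefore gives
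\begin{equation}\label{eq:Wstar}
\T W_*\le w^*+W_*.
\end{equation}
Let $\phi_*(x)$ be the least action minimizing $\T W_*(x).$ By Lemma~\ref{lm:basic}(i), the process does not leave $(-\infty,b]$ under $\phi_*.$

\emph{Step 2: $W_*$ is bounded on $(-\infty,b].$} The function $H(y):=\E[W_*(y-D)]$ is lower semicontinuous. By \eqref{eq:Wstar}, it is finite at some point of each set $x+\Z.$ So the closed sets $\{x:H(x+n)\le j\},$ $n,j\in\N_0,$ cover $\R.$ By Baire's theorem, $H$ is bounded by a constant $C_0$ on an interval $I=[R,R']$ with $R<R'<R+1.$

Use the $R$-policy from a state $x\le b,$ and let $\sigma$ be the first epoch with $y_\sigma\in I.$ The post-order level enters $[R,R+1)$ after a time with a bounded mean, and it remains there. By \eqref{eq:mod} and \eqref{eq:visit}, $\E[\sigma]$ is bounded in $x\le b.$ Since $w^*\ge0,$ we have $W_{j+1}(x)\le K+L_1(y_0)+\E[W_j(x_1)].$ Induction on $j$ gives
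\[
W_j(x)\le C_0+\E\sum_{t=0}^{\sigma}(K+L_1(y_t)),\qquad x\le b.
\]
The levels $y_t$ are bounded. Hence $C_*:=\sup_{x\le b}W_*(x)<\infty.$

\emph{Step 3: the upper bound.} Fix $\a\in[\a_0,1),$ and let $\bar V:=V_\a-w^*/(1-\a).$ On $(-\infty,b]$ the function $W_*(x)+\bc(b-x)$ is nonnegative and satisfies \eqref{eq:acoi} with the policy $\phi_*.$ As in \eqref{eq:conseq}, this gives $\bar V\le C_*+\bc b$ on $(-\infty,b].$

\emph{Step 4: the lower bound.} Let $x\le b,$ $a=\phi_\a(x),$ $y=x+a,$ and $\zeta:=\E[v_\a(y-D)]-w^*/(1-\a).$ The discounted optimality equation can be written in two ways:
\begin{align*}
w^*+\bar V(x)&=KI_{\{a>0\}}+\bc y+L(y)+\a\zeta\\
&=KI_{\{a>0\}}+L_1(y)+\E[\bar V(y-D)]-(1-\a)\zeta.
\end{align*}
Let $C_2:=w^*+\bc b+1.$ If $\bar V(x)\le-C_2,$ then the first line and $y\ge-b$ imply $\zeta\le-1.$ On $(-\infty,b]$ define the bounded function $W':=\min\{W_*,\bar V+C_2+C_*\},$ and let $O:=\{x\le b:W'(x)<W_*(x)\}.$ On $O$ we have $\bar V\le-C_2.$ Let $\phi'$ coincide with $\phi_\a$ on $O$ and with $\phi_*$ elsewhere. The second line and \eqref{eq:Wstar} give, for $x\le b$ and $a=\phi'(x),$
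\begin{equation}\label{eq:strict}
w^*+W'(x)\ge KI_{\{a>0\}}+L_1(x+a)+\E[W'(x+a-D)]+(1-\a)I_{\{x\in O\}}.
\end{equation}

Let $C_3$ be the bound for $|V_\a(x)-V_\a(x')|$ in Lemma~\ref{lm:basic}(iii). Suppose that $\bar V<-C_2-C_*-C_3$ at some point of $(-\infty,b].$ By continuity, this holds on an interval $I'\subset(-\infty,b]$ of positive length. Then $O$ contains $(I'+\Z)\cap(-\infty,b].$ Use $\phi'$ from $x_0=0.$ All the states are at most $b,$ so $\E\sum_{t<N}a_t\le N\E[D]+b.$ Summing \eqref{eq:strict} gives
\[
\E\sum_{t<N}c(x_t,a_t)\le Nw^*+\bc b+2\sup|W'|-(1-\a)\sum_{t<N}\PR(-\bS_t\in I'+\Z).
\]
By \eqref{eq:visit}, $w^{\phi'}(0)<w^*,$ which is impossible. So $\bar V\ge-C_2-C_*-C_3$ on $(-\infty,b].$ The constants do not depend on $\a.$
\end{proof}

The next lemma shows that the divergence of $\sum_k\beta_k$ is always caused by a lacunary set of frequencies. Let $\nu(k):=|\psi(k)|^{1/2}.$ We call $k\ge1$ a \emph{record} if $\nu(k)<\nu(j)$ for $1\le j<k.$

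\begin{lemma}\label{lm:select}
Let the demand be irrational and $\sum_k\beta_k=\infty.$ For each $Q>1$ there are records $k_1,k_2,\ldots$ such that $k_{j+1}\ge Qk_j$ and $\nu(k_{j+1})\le\nu(k_j)/Q$ for all $j,$ and $\sum_j\beta_{k_j}=\infty.$
\end{lemma}

\begin{proof}
The function $\nu$ is even and, as is well known, subadditive on $\Z.$ Indeed, $\E|1-e^{-2\pi ikD}|^2=2\,\mathrm{Re}\,\psi(k).$ So the identity $1-zz'=(1-z)+(1-z')-(1-z)(1-z')$ and the Cauchy--Schwarz inequality give $|\psi(k+k')|\le(\nu(k)+\nu(k'))^2.$

Since the series diverges, $\inf_{k\ge1}\nu(k)=0.$ For integers $m\ge-1$ let $E_m:=\{k\ge1:\nu(k)\le2^{-m}\}$ and $n_m:=\min E_m.$ The numbers $n_m$ are records. They do not decrease, and they tend to infinity. For $m\ge0,$ two distinct elements of $E_m$ differ by an element of $E_{m-1}.$ So the $j$th element of $E_m$ is at least $jn_{m-1},$ and
\[
\sum_{k\in E_m\setminus E_{m+1}}\beta_k\le4^{m+1}\sum_{k\in E_m}k^{-2}\le2\cdot4^{m+1}n_{m-1}^{-2}.
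\]
Also $\beta_k\le k^{-2}$ for $k\notin E_0.$ Hence $\sum_m4^mn_m^{-2}=\infty.$

Group the indices $m$ according to the value of $\lfloor\log_2n_m\rfloor.$ Let $m_1<m_2<\cdots$ be the last indices of the groups, and let $r_j:=n_{m_j}.$ The sum of $4^mn_m^{-2}$ over the $j$th group is at most $\frac{16}3\,4^{m_j}r_j^{-2}\le\frac{16}3\beta_{r_j}.$ So $\sum_j\beta_{r_j}=\infty.$ Since $r_j\notin E_{m_j+1},$ we have $\nu(r_j)>2^{-m_j-1}.$ Therefore $r_{j+n}\ge2^{n-1}r_j$ and $\nu(r_{j+n})\le2^{1-n}\nu(r_j)$ for $n\ge1.$ Fix $n$ with $2^{n-1}\ge Q,$ and restrict $j$ to a residue class modulo $n$ on which $\sum_j\beta_{r_j}$ diverges.
\end{proof}

\begin{lemma}\label{lm:riesz}
Let the demand be irrational. Let $f$ be a real continuous $1$-periodic function such that $k^2|\hat f(k)|$ has a finite positive limit as $k\to\infty.$ If the oscillation $\max P_\a f-\min P_\a f$ remains bounded as $\a\uparrow1,$ then Assumption {\rm(\textbf{NR})} holds.
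\end{lemma}

\begin{proof}
For $k\ne0$ the $k$th Fourier coefficient of $P_\a f$ is $\hat f(k)/(1-\a+\a\psi(k)).$ As $\a\uparrow1,$ it tends to $\gamma_k:=\hat f(k)/\psi(k).$ There are $c_1,c_2>0$ such that $|\gamma_k|\le c_2\beta_{|k|}$ for all $k\ne0$ and $|\gamma_k|\ge c_1\beta_k$ for all large $k.$

Suppose that $\sum_k\beta_k=\infty.$ Choose $Q\ge3$ with $16c_2/(Q^2-2)\le c_1/2,$ and take the sequence $\{k_j\}$ from Lemma~\ref{lm:select}. After omitting finitely many terms, $|\gamma_{k_j}|\ge c_1\beta_{k_j}$ for all $j.$ Consider the nonnegative function
\[
\Pi_n(x):=\prod_{j=1}^n\big(1+\cos(2\pi k_jx+\arg\gamma_{k_j})\big).
\]
Its expansion in exponentials has a term with the frequency $k=\sum_j\varepsilon_jk_j$ for each $\varepsilon\in\{-1,0,1\}^n.$ The coefficient of this term has the modulus $2^{-\sum_j|\varepsilon_j|}.$ For $\varepsilon\ne0,$ let $j$ and $m$ be its first and last nonzero positions. Then $|k|\ge k_m/2$ and, by subadditivity, $\nu(k)\ge\nu(k_j)/2.$ Thus $\int_0^1\Pi_n=1$ and $\beta_{|k|}\le16Q^{-2(m-j)}\beta_{k_j}.$ For given $j<m$ the moduli of the coefficients add up to $2^{m-j-1}.$ Therefore
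\begin{align*}
\lim_{\a\uparrow1}\int_0^1P_\a f(x)(\Pi_n(x)-1)\,dx
&\ge\sum_{j=1}^n|\gamma_{k_j}|-16c_2\sum_{j=1}^n\beta_{k_j}\sum_{m>j}2^{m-j-1}Q^{-2(m-j)}\\
&\ge\frac{c_1}2\sum_{j=1}^n\beta_{k_j}.
\end{align*}
The integral on the left is at most the oscillation of $P_\a f.$ Letting $n\to\infty$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
If $\psi(k)=0$ for some $k\ge1,$ then $\psi$ vanishes at all multiples of $k.$ So, if the demand is not irrational and $k^2|\hat f(k)|$ has a positive limit, then $\bar f$ is not constant. We use this observation in both parts.

(i) The function $L$ is strictly convex. By Fubini's theorem, the measure $L''$ has the density $\E[h''(y-D)].$ Choose $R$ with $L(R)=L(R+1),$ and let $f$ be the $1$-periodic function equal to $L$ on $[R,R+1].$ By convexity, $f\le L.$ Two integrations by parts give
\[
4\pi^2k^2\hat f(k)=(L'(R+1)-L'(R))e^{-2\pi ikR}-\int_R^{R+1}e^{-2\pi iky}L''(dy),\qquad k\ne0.
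\]
By the Riemann--Lebesgue lemma, $k^2|\hat f(k)|$ has a finite positive limit.

Since $K=0,$ each policy $\pi$ with bounded post-order levels satisfies
\[
v^\pi_\a(x)+\bc x=\E^\pi_x\sum_{t\ge0}\a^tL_\a(y_t).
\]
By \eqref{eq:mod}, $L(y_t)\ge f(x-\bS_t),$ with equality for the $R$-policy if $x\le R.$ Apply this to $\phi_\a$ and to the $R$-policy. We obtain
\begin{equation}\label{eq:linear}
V_\a(x)=P_\a f(x)+\frac{\bc\,\E[D]}{1-\a}+O(1)
\end{equation}
uniformly in $\a\in[\a_0,1)$ and $x\le\min\{b,R\}.$

Suppose that the ACOI holds. If the demand is irrational, then \eqref{eq:linear} and Lemmas~\ref{lm:bounded} and~\ref{lm:riesz} imply Assumption (\textbf{NR}), which is a contradiction. Let the demand not be irrational. By \eqref{eq:conseq}, \eqref{eq:weyl}, and \eqref{eq:linear}, $\bc\,\E[D]+\max\bar f\le w^*.$ The average cost of the $R$-policy from $x\le R$ is $\bc\,\E[D]+\bar f(x),$ so $w^*\le\bc\,\E[D]+\min\bar f.$ This is impossible because $\bar f$ is not constant.

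(ii) Let $f(x):=\{x\}(1-\{x\}).$ Then $\hat f(k)=-1/(2\pi^2k^2)$ for $k\ne0.$ The function $x^2+f(x)$ interpolates $x^2$ linearly between the integers, so it is convex. Hence the functions $h_\lambda$ are admissible. By \eqref{eq:mod}, replacing $h$ with $h_\lambda$ adds $\lambda\E[f(x-\bS_{t+1})]$ to the expected cost at time $t$ under every policy. Marking the dependence on $\lambda$ by a superscript, we get
\[
v_\a^{(\lambda)}-v_\a^{(\lambda')}=(\lambda-\lambda')\frac{P_\a f-f}{\a},\qquad
w^{(\lambda)}-w^{(\lambda')}=(\lambda-\lambda')\bar f.
\]
Suppose that the ACOI holds for two different values $\lambda$ and $\lambda'.$ By \eqref{eq:conseq} and the second equality, $\bar f$ is constant. So the demand is irrational. By Lemma~\ref{lm:bounded} and the first equality, the oscillation of $P_\a f$ remains bounded as $\a\uparrow1.$ Lemma~\ref{lm:riesz} now gives Assumption (\textbf{NR}), which is a contradiction.
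\end{proof}

\begin{corollary}\label{cor:iff}
For a nonnegative demand with $0<\E[D]<\infty$ and for each $\bc>0,$ the following statements are equivalent:
\begin{enumerate}[(a)]
\item Assumption {\rm(\textbf{NR})} holds;
\item the ACOE holds with a continuous function $u$ for all $K\ge0$ and all admissible $h;$
\item Assumption {\rm(\textbf{B})} holds for all $K\ge0$ and all admissible $h;$
\item the ACOI holds for $K=0$ and $h(x)=\sqrt{1+x^2}.$
\end{enumerate}
If $\E[D^2]<\infty,$ then, for each fixed $K\ge0,$ they are also equivalent to the validity of the ACOI for all admissible $h.$
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, (a) implies (b) and (c). Each of these implies (d). By Theorem~\ref{thm:fail}(i), (d) implies (a). The last claim follows from Theorems~\ref{thm:main} and~\ref{thm:fail}(ii).
\end{proof}

For $K>0$ and a demand violating Assumption (\textbf{NR}), we do not decide whether the ACOI holds for an individual function $h.$ Also, the failure of the ACOI does not exclude the existence of stationary optimal policies. For $K=0$ the $R$-policy is Veinott's optimal policy~\cite{Vei}. Under the assumptions of Theorem~\ref{thm:fail}(i), its optimality cannot be derived from the ACOI.

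\section{Examples of demand distributions}
\label{sec:ex}

If $kD$ is integer-valued for some $k\ge1,$ then Assumption (\textbf{NR}) fails for an elementary reason: the set $x_0+\frac1k\Z$ is invariant, and the average cost can depend on it. The following corollary deals with other demands.

\begin{corollary}\label{cor:ex}
The following statements hold.
\begin{enumerate}[(i)]
\item If the distribution of $D$ has a nonzero absolutely continuous component, then Assumption {\rm(\textbf{NR})} holds.
\item Let $D=\omega$ be a positive irrational constant, and let $q_n$ be the denominators of the convergents of its continued fraction. Then Assumption {\rm(\textbf{NR})} holds if and only if
\begin{equation}\label{eq:cf}
\sum_nq_{n+1}/q_n^2<\infty.
\end{equation}
\item Let $\omega\in(0,1)$ be irrational, $\PR(D=1+\omega)=\theta,$ and $\PR(D=1-\omega)=1-\theta.$ If $\theta\ne1/2,$ then Assumption {\rm(\textbf{NR})} is equivalent to \eqref{eq:cf}. If $\theta=1/2,$ then it fails.
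\item Assumption {\rm(\textbf{NR})} fails for some bounded demand with a continuous distribution function.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\|z\|$ denote the distance from $z$ to $\Z.$

(i) The demand is irrational, and $\limsup_k|1-\psi(k)|<1$ by the Riemann--Lebesgue lemma. Hence $\inf_{k\ge1}|\psi(k)|>0.$

(ii) Here $|\psi(k)|=2\sin(\pi\|k\omega\|).$ Every record is one of the numbers $q_n,$ and $1/(2q_{n+1})<\|q_n\omega\|<1/q_{n+1}$ for $n\ge1$; see Khinchin~\cite{Khi}. So $\beta_{q_n}$ is comparable to $q_{n+1}/q_n^2,$ and the claim follows from Lemma~\ref{lm:select}.

(iii) Here $\psi(k)=1-\cos2\pi k\omega+i(2\theta-1)\sin2\pi k\omega.$ If $\theta\ne1/2,$ then $|\psi(k)|$ is comparable to its value in (ii). If $\theta=1/2,$ then $|\psi(q_n)|\le2\pi^2\|q_n\omega\|^2\le2\pi^2/q_n^2.$ So $\beta_k$ does not tend to $0.$

(iv) Let $D=\sum_{j\ge1}\xi_j2^{-3^j},$ where the $\xi_j$ are independent and take the values $0$ and $1$ with equal probabilities. This distribution has no atoms. For $k=2^{3^j}$ we have $\|kD\|\le2/k^2.$ Hence $|\psi(k)|\le4\pi/k^2,$ and $\beta_k$ does not tend to $0.$
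\end{proof}

Condition \eqref{eq:cf} holds if the irrationality exponent of $\omega$ is less than $3.$ This is true for almost every $\omega$ and, by Roth's theorem, for every irrational algebraic number. It fails for Liouville numbers. For instance, let the demand take the values $1\pm1/\sqrt2.$ If their probabilities are different, then the ACOE holds for all cost parameters. If they are equal, then the ACOI has no solution for $K=0$ and $h(x)=x^2.$

\end{document}
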